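\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\res}{\operatorname{res}}

\title{Atomic Weights Decide Global Extendability\\ in Sparse Moment Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun recently proved that, in a value-exact moment relaxation with correlative sparsity, a simplicially regular block of maximum rank has at least one atomic candidate that is part of a global minimizer. We show that the weights of the candidates tell which ones are.
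Under the running intersection property and box constraints, the non-extendable candidates of any optimal solution have total weight exponentially small in the relaxation order.
From an explicit order on, the heaviest candidate is always extendable, and thresholding the weights of a centered solution returns exactly the extendable candidates.
For bounded clique size, the decay and the order are optimal up to constants.
The decay estimate needs neither maximum rank nor simplicial regularity, so it also locates continua of minimizers.
Non-extendable candidates can survive at every order, and we characterize the clique covers on which they cannot.
\end{abstract}

\section{Introduction}

Correlative sparsity lets the moment hierarchy of \citet{las01} handle large polynomial optimization problems (POPs), because it uses one small moment matrix for each clique of variables \citep{waki,las06}. Often only a few of these matrices can be decomposed into atoms. It is then natural to pick an atom, fix the corresponding variables, and continue with a smaller problem. This step is safe exactly when the atom belongs to a global minimizer.

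\paragraph{Problem statement.}
Let $\Delta_1,\dots,\Delta_p$ be cliques of size at most $w$ that cover $[n]$, and consider
\begin{equation}\label{eq:pop}
f^\star=\min_{x\in K}f(x),\qquad f=\sum_{\ell=1}^pf_\ell(x_{\Delta_\ell}),\qquad
K=\{x\in\R^n:x_{\Delta_\ell}\in K_\ell\text{ for all }\ell\}.
\end{equation}
Here the $f_\ell$ are polynomials, the $K_\ell$ are basic closed semialgebraic sets, and $K$ is nonempty and compact. Write $X^\star$ for the set of minimizers, and fix a nonempty subset $J$ of a clique. An assignment $a\in\R^J$ is \emph{globally extendable}, or simply \emph{extendable}, if $a\in\pi_J(X^\star)$. We want to read off $\pi_J(X^\star)$ from the single block $M^J_\kappa(y)$ of an optimal solution $y$ of the order-$\kappa$ relaxation.

\paragraph{Extraction methods.}
The rank criteria of \citet{las06}, \citet{nie} and \citet{ff} need flatness on all cliques. The closest result to ours is the main theorem of \citet{sun}, which needs only one block. If the relaxation is value exact, and a block of maximum rank over the optimal face is simplicially regular, then $\pi_J(X^\star)$ is contained in the set of its atomic candidates. Above rank one, this does not say which candidates are extendable. Sun's numerical procedure falls back on the heaviest atom, but his Example~6 shows that at order two this atom can be the wrong one.

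\begin{quote}\itshape
Does a single block determine which of its candidates are extendable, and if so, from what relaxation order on?
\end{quote}

\paragraph{Contributions.}
We assume value exactness at some order $d$, the running intersection property, and box constraints in each clique. Every instance of Sun's theorem can be put in this form, at the possible cost of larger cliques (\S\ref{sec:weights}). The bounds involve a \emph{margin} $\gamma_J(a)$, the least normalized violation of the local feasibility and optimality conditions by a point that extends $a$ (Definition~\ref{def:margin}). It is zero exactly when $a$ is extendable.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{Non-extendable assignments are exponentially light.}
In every optimal solution of order $\kappa\ge d+2$, the assignments of margin at least $\varepsilon$ carry mass at most
\[
128\,pw\,\exp\Bigl(-\frac{(\kappa-d-1)\,\varepsilon}{30\,w}\Bigr)
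\]
(Theorem~\ref{thm:decay}). No block has to be flat, simplicially regular, or of maximum rank. As a result, one block gives outer approximations that converge to $\pi_J(X^\star)$, whatever its dimension (Theorem~\ref{thm:threshold}). With three extra variables per clique, an upper bound on $f^\star$ can replace value exactness (Corollary~\ref{cor:inexact}).
\item \textbf{The extendable candidates are exactly the heavy ones.}
Suppose that Sun's hypotheses hold with $r$ candidates, and let $\gamma_*$ be the least margin of a non-extendable one. Once
\[
\kappa>d+1+30\,w\,\gamma_*^{-1}\ln(128\,pwr),
\]
the heaviest candidate of every optimal solution is extendable. For a centered optimal solution, a candidate is extendable \emph{if and only if} its weight is at least $1/r$ (Theorem~\ref{thm:main}). Under a further combinatorial condition, \emph{every} candidate is extendable from an explicit order on (Theorem~\ref{thm:all}).
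\item \textbf{The guarantees are sharp.}
With cliques of size three, a non-extendable candidate can have weight $\min\{1,\frac p2e^{-18\kappa\gamma_*}\}$ at every order $\kappa$. Up to order $\ln(p/2)/(18\gamma_*)$, no rule that sees only the optimal $J$-blocks can always select an extendable candidate. The running intersection property cannot be dropped, and the combinatorial condition in (II) is necessary when only $J$ is known to be regular (\S\ref{sec:examples}).
\end{enumerate}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the relaxation and defines weights. Section~\ref{sec:motivating} exhibits a non-extendable atom that no order removes. The main results are proved in \S\ref{sec:main} and their sharpness in \S\ref{sec:examples}. Section~\ref{sec:extraction} treats interior-point solutions and inexact relaxations. Appendix~\ref{app:related} discusses earlier work and the origin of our tools.

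\paragraph{Notation.}
We write $\R[x_I]_m$ for the polynomials of degree at most $m$ in the variables $x_I$, and $\pi_I$ for the projection onto these variables. For $g=\sum_\alpha g_\alpha x^\alpha$, put
\[
d_g=\lceil\deg(g)/2\rceil,\qquad |g|_1=\sum_\alpha|g_\alpha|,\qquad \Lambda(g)=\sum_\alpha|\alpha|\,|g_\alpha|.
\]
The Dirac measure at $a$ is $\delta_a$, and $T_N$ is the Chebyshev polynomial of degree $N$.

\section{Sparse moment relaxations and atomic weights}\label{sec:prelim}

\subsection{The relaxation}

Let $K_\ell$ be described by finitely many inequalities $g\ge0$, $g\in G_\ell$, and equations $h=0$, $h\in H_\ell$. Let $\kappa_0\ge1$ be the least integer such that these polynomials and the $f_\ell$ have degree at most $2\kappa_0$. For $\kappa\ge\kappa_0$, a pseudo-moment sequence $y$ is identified with a linear functional $L_y$ on $\sum_\ell\R[x_{\Delta_\ell}]_{2\kappa}$. The feasible set $\mathcal S_\kappa$ is defined by $L_y(1)=1$ and, for every $\ell$,
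\[
\begin{aligned}
L_y(gq^2)&\ge0&&\bigl(g\in G_\ell\cup\{1\},\ q\in\R[x_{\Delta_\ell}]_{\kappa-d_g}\bigr),\\
L_y(hq)&=0&&\bigl(h\in H_\ell,\ q\in\R[x_{\Delta_\ell}]_{2\kappa-\deg h}\bigr).
\end{aligned}
\]
Let $\rho_\kappa$ be the infimum of $L_y(f)$ over $\mathcal S_\kappa$, and let $\F_\kappa$ be the set of optimal solutions. Unless we say otherwise, the following assumptions are in force.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Value exactness:} $\rho_d=f^\star$ for some fixed $d\ge\kappa_0$.
\item \emph{Running intersection:} the cliques are the nodes of a tree in which, for each variable, the cliques containing it form a connected subtree.
\item \emph{Box constraints:} $1-x_i^2\in G_\ell$ whenever $i\in\Delta_\ell$.
\end{enumerate}
For $\kappa\ge d$ we then have $\rho_\kappa=f^\star$. Truncation maps $\F_\kappa$ into $\F_d$, and evaluation at any point of $X^\star$ belongs to $\F_\kappa$.

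We root the tree at a clique $\Delta_1\supseteq J$. We put $S_1=J$, and for $\ell\ne1$ we let $S_\ell$ be the intersection of $\Delta_\ell$ with its parent. Each $y\in\mathcal S_\kappa$ defines a seminorm $\|q\|_y=L_y(q^2)^{1/2}$ on $\R[x_{\Delta_\ell}]_\kappa$.

\begin{lemma}[Box estimates]\label{lem:box}
Let $y\in\mathcal S_\kappa$, $i\in\Delta_\ell$, and $q,u\in\R[x_{\Delta_\ell}]$.
\begin{enumerate}[label=(\alph*)]
\item If $P\in\R[t]_{2m}$ is nonnegative on $[-1,1]$ and $m+\deg q\le\kappa$, then $L_y(P(x_i)q^2)\ge0$.
\item If $\deg u+\deg q\le\kappa$, then $\|uq\|_y\le|u|_1\|q\|_y$.
\end{enumerate}
In particular, $\mathcal S_\kappa$ is compact.
\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem, $P=s_0+(1-t^2)s_1$ with sums of squares $s_0,s_1$ of degrees at most $2m$ and $2m-2$. This gives (a). The case $P=1-t^2$ reads $\|x_iq\|_y\le\|q\|_y$. Iteration and the triangle inequality give (b). By Cauchy--Schwarz, all pseudo-moments then lie in $[-1,1]$.
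\end{proof}

\subsection{Simplicial regularity and weights}\label{sec:weights}

Let $v_\kappa$ be the vector of monomials in $x_J$ of degree at most $\kappa$. Put $M^J_\kappa(y)=L_y(v_\kappa v_\kappa^\top)$ and $A_\kappa(a)=v_\kappa(a)v_\kappa(a)^\top$. Let $\mathcal P_\kappa$ be the cone of all positive semidefinite matrices $L(v_\kappa v_\kappa^\top)$, where $L$ is a linear functional on $\R[x_J]_{2\kappa}$.

\begin{definition}[Simplicial regularity; \citealp{ky,sun}]
A matrix $M\in\mathcal P_\kappa$ is \emph{simplicially regular} if its minimal face in $\mathcal P_\kappa$ is generated by linearly independent matrices $A_\kappa(a_1),\dots,A_\kappa(a_r)$. The points $a_i$ are its \emph{candidates}. We call the set $J$ \emph{regular} if some block $M^J_d(\bar y)$, $\bar y\in\F_d$, has maximum rank over $\F_d$ and is simplicially regular.
\end{definition}

\begin{theorem}[{\citealp[Theorem~7]{sun}}]\label{thm:sun}
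Assume only (A1), and let $J$ be regular with candidates $a_1,\dots,a_r$. Then $M^J_d(y)\in\operatorname{conv}\{A_d(a_1),\dots,A_d(a_r)\}$ for all $y\in\F_d$, and $\pi_J(X^\star)\subseteq\{a_1,\dots,a_r\}$.
\end{theorem}

Any instance of this theorem can be made to satisfy (A2) and (A3). Rescale so that $K\subseteq[-1,1]^n$, pass to the cliques of a chordal extension, and add the redundant box constraints. This tightens the relaxation, so (A1) survives and every new optimal $J$-block is an old one. It lies in the old simplicial face, and so $J$ remains regular.

The following notion of weight makes sense for an arbitrary block.

\begin{definition}[Weight]
For $y\in\mathcal S_\kappa$, the \emph{weight} of $a\in\R^J$ is
\[
\lambda_y(a)=\max\{t\ge0:M^J_\kappa(y)-tA_\kappa(a)\succeq0\}.
\]
A positive measure $\mu$ on $[-1,1]^J$ is \emph{dominated} by $y$ if $\int q^2\,d\mu\le L_y(q^2)$ for all $q\in\R[x_J]_\kappa$.
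\end{definition}

The weight is the Christoffel function of the block $M=M^J_\kappa(y)$. It equals $1/(v_\kappa(a)^\top M^+v_\kappa(a))$ if $v_\kappa(a)$ is in the range of $M$, and zero otherwise. For $a\in[-1,1]^J$, the measure $\lambda_y(a)\delta_a$ is dominated by $y$. So is any measure on $[-1,1]^J$ that represents the block.

\begin{lemma}[Weights of a regular block]\label{lem:weights}
Let $M^J_\kappa(y)=\sum_{i=1}^r\lambda_iA_\kappa(a_i)$ be simplicially regular with candidates $a_i$. Then $\lambda_y(a_i)=\lambda_i$, all other points have weight zero, and the vectors $v_\kappa(a_i)$ are linearly independent.
\end{lemma}

\begin{proof}
Write $M$ for the block and $F$ for its minimal face. All $\lambda_i$ are positive, and clearly $\lambda_y(a_i)\ge\lambda_i$. Suppose that $t>0$ and $M-tA_\kappa(a)\succeq0$. Then $tA_\kappa(a)$ and $M-tA_\kappa(a)$ lie in $\mathcal P_\kappa$ and add up to $M$, so both lie in $F$. The first has rank one, which forces $a=a_i$ for some $i$. The second has nonnegative coordinates in the generators of $F$, which forces $t\le\lambda_i$.

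If $v_\kappa(a_i)$ were in the span of the other vectors, then $\sum_{j\ne i}\lambda_jA_\kappa(a_j)\succeq tA_\kappa(a_i)$ for some $t>0$. This would give $\lambda_y(a_i)>\lambda_i$.
\end{proof}

\section{A motivating example}\label{sec:motivating}

One might hope that a high enough order removes all non-extendable candidates. It does not, because neighboring cliques agree on only finitely many moments.

\begin{example}\label{ex:chain}
Fix $m\ge1$ and $0<\beta\le\frac12$, and let $f=0$. For $i\in[m]$, take two cliques with the following constraints:
\[
\begin{aligned}
\Gamma_i&=\{b_{i-1},b_i,s_i\}:&&b_i^2-1=0,\quad(b_i-b_{i-1})s_i=0,\\
\Gamma_i'&=\{s_i,t_i\}:&&s_it_i-\beta=0.
\end{aligned}
\]
Add $b_0+1=0$ to $\Gamma_1$ and the box constraints to all cliques. Select $J=\{b_m\}$.
\end{example}

The $\Gamma_i$ form a path and each $\Gamma'_i$ is a leaf attached to $\Gamma_i$. Thus (A1)--(A3) hold with $d=2$, $p=2m$ and $w=3$. Every feasible point has $s_i\ne0$ for all $i$, so all $b_i$ equal $-1$ and $\pi_J(X^\star)=\{-1\}$. Every feasible $J$-block of order two has $b_m^2-1$ in its kernel. The matrices in $\mathcal P_2$ with this property form the face generated by $A_2(-1)$ and $A_2(1)$, so $J$ is regular.

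\begin{lemma}[Hiding an atom]\label{lem:hide}
Let $0<\beta\le\frac12$ and $0\le\omega\le e^{-3\kappa\beta}$. There are probability measures $\xi,\xi'$ on $E=\{s:\beta\le|s|\le1\}$ such that $\xi$ and $\omega\delta_0+(1-\omega)\xi'$ have the same moments through degree $2\kappa$.
\end{lemma}

\begin{proof}
The even part of $q\in\R[s]_{2\kappa}$ is a polynomial of degree at most $\kappa$ in $s^2$. Chebyshev's extremal inequality on $[\beta^2,1]$ therefore gives
\[
|q(0)|\le T_\kappa\Bigl(\frac{1+\beta^2}{1-\beta^2}\Bigr)\max_E|q|
\le\Bigl(\frac{1+\beta}{1-\beta}\Bigr)^\kappa\max_E|q|\le e^{3\kappa\beta}\max_E|q|.
\]
By the Hahn--Banach and Riesz theorems, evaluation at $0$ is represented on $\R[s]_{2\kappa}$ by a signed measure $\mu_+-\mu_-$ on $E$ of total variation at most $e^{3\kappa\beta}$. Put $c=1-\omega\mu_+(E)\ge0$, and define
\[
\xi=\omega\mu_++c\,\delta_1,\qquad(1-\omega)\xi'=\omega\mu_-+c\,\delta_1.
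\]
Both $\xi$ and $\xi'$ have mass one, since $\mu_+(E)-\mu_-(E)=1$.
\end{proof}

\begin{proposition}\label{prop:chain}
In Example~\ref{ex:chain}, let $\kappa\ge2$ and $0\le\lambda\le\min\{1,me^{-3\kappa\beta}\}$. Then some $y\in\F_\kappa$ has
$M^J_\kappa(y)=(1-\lambda)A_\kappa(-1)+\lambda A_\kappa(1)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:hide} with $\omega=\lambda/m$. Draw an index $j$ that takes each value in $[m]$ with probability $\omega$ and is $\infty$ otherwise. Put $b_i=1$ for $i\ge j$ and $b_i=-1$ for $i<j$. Put $s_i=0$ if $i=j$, and draw $s_i$ from $\xi'$ otherwise.

Give $\Gamma_i$ the law of $(b_{i-1},b_i,s_i)$, and give $\Gamma'_i$ the law of $(s,\beta/s)$ with $s\sim\xi$. Each law is supported on the feasible set of its clique. The laws on $\Gamma_i$ and $\Gamma_{i+1}$ have the same $b_i$-marginal. The $s_i$-marginals on $\Gamma_i$ and $\Gamma'_i$ agree through degree $2\kappa$ by the lemma. So the moments define a feasible $y$, which is optimal because $f=0$. Finally, $b_m=1$ has probability $m\omega=\lambda$.
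\end{proof}

The non-extendable candidate $1$ is thus present at every order. The weight that this construction gives it decays exponentially, however. We show next that such decay is unavoidable.

\section{Weight conditions for global extendability}\label{sec:main}

\subsection{The extendability margin}

The objective couples all cliques. Our first step is to replace optimality by one condition per clique.

\begin{definition}[Exposing family]
Consider polynomials in $x_{\Delta_\ell}$ of the form
\begin{equation}\label{eq:sigma}
\sigma_\ell=\sum_{g\in G_\ell\cup\{1\}}g\sum_ku_{g,k}^2+\sum_{h\in H_\ell}hu_h,
\qquad\deg u_{g,k}\le d-d_g,\quad\deg u_h\le2d-\deg h,
\end{equation}
with all $u_{g,k},u_h\in\R[x_{\Delta_\ell}]$. The family $(\sigma_\ell)_{\ell\in[p]}$ is \emph{exposing} if
$\F_d=\{y\in\mathcal S_d:L_y(\sigma_\ell)=0\text{ for all }\ell\}$.
\end{definition}

A sparse sum-of-squares certificate $f-f^\star=\sum_\ell\sigma_\ell$ of order $d$ is an exposing family. For $f=0$ we always take $\sigma_\ell=0$. A family exists even when no certificate does, because faces of spectrahedra are exposed \citep{rg}.

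\begin{lemma}
An exposing family exists.
\end{lemma}

\begin{proof}
Take $y^\circ$ in the relative interior of $\F_d$. For each $\ell$ and $g$, let the $u_{g,k}$ be a basis of the kernel of the form $(u,u')\mapsto L_{y^\circ}(guu')$ on $\R[x_{\Delta_\ell}]_{d-d_g}$. Put $u_h=0$. The linear function $y\mapsto L_y(\sigma_\ell)$ is nonnegative on $\F_d$ and zero at $y^\circ$, so it vanishes on $\F_d$.

Conversely, let $y\in\mathcal S_d$ satisfy $L_y(\sigma_\ell)=0$ for all $\ell$. Then each of the above kernels is contained in the corresponding kernel for $y$. Hence $(1+t)y^\circ-ty\in\mathcal S_d$ for small $t>0$. Its objective value is at least $\rho_d$, which gives $L_y(f)\le\rho_d$.
\end{proof}

Fix an exposing family. Let $\mathcal G_\ell$ consist of the nonconstant polynomials among $-\sigma_\ell$, the $g\in G_\ell$, and the $\pm h$ with $h\in H_\ell$.

\begin{definition}[Residual and margin]\label{def:margin}
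For $c\in[-1,1]^{\Delta_\ell}$ and $a\in[-1,1]^J$, put
\[
\res_\ell(c)=\max_{g\in\mathcal G_\ell}\frac{\max\{0,-g(c)\}}{\Lambda(g)},
\qquad
\gamma_J(a)=\min_{\substack{x\in[-1,1]^n\\x_J=a}}\ \max_{\ell\in[p]}\ \res_\ell(x_{\Delta_\ell}).
\]
\end{definition}

All residuals vanish at $x$ exactly when $x\in K$ and every $\sigma_\ell(x)$ is zero. By (A1) and the exposing property, this means $x\in X^\star$. Hence
\[
\gamma_J(a)=0\quad\Longleftrightarrow\quad a\in\pi_J(X^\star).
\]
On the cube, $g$ is $\Lambda(g)$-Lipschitz for the maximum norm. So $\gamma_J$ is $1$-Lipschitz for this norm, and $\gamma_J\le2$.

The next lemma says that an optimal solution cannot be localized tightly around a point of positive residual.

\begin{lemma}[Local inequality]\label{lem:local}
Let $\kappa>d$, $y\in\F_\kappa$, and $q\in\R[x_{\Delta_\ell}]_{\kappa-d-1}$. Then $L_y(\sigma_\ell q^2)=0$, and
\begin{equation}\label{eq:local}
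\res_\ell(c)\,\|q\|_y\le\max_{i\in\Delta_\ell}\|(x_i-c_i)q\|_y\qquad\text{for all }c\in[-1,1]^{\Delta_\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Consider a term $gu^2$ of \eqref{eq:sigma}. Since $L_y(\sigma_\ell)=0$, we have $L_y(gu^2)=0$. So $u$ is in the kernel of the positive semidefinite form $B(v,v')=L_y(gvv')$ on $\R[x_{\Delta_\ell}]_{\kappa-d_g}$. If $v$ is in this kernel and $\deg v\le\kappa-d_g-2$, then $B(x_iv,x_iv)=B(v,x_i^2v)=0$. By induction, $x^\alpha u$ is in the kernel for $|\alpha|\le\kappa-d-1$. Thus $L_y(gu^2q^2)=0$. The terms $hu_hq^2$ are annihilated by feasibility, and the first claim follows.

Consequently $L_y(gq^2)\ge0$ for every $g\in\mathcal G_\ell$, that is,
\begin{equation}\label{eq:shift}
-g(c)\|q\|_y^2\le L_y\bigl((g-g(c))q^2\bigr).
\end{equation}
By telescoping, $x^\alpha-c^\alpha$ with $|\alpha|\le2d$ is a sum of $|\alpha|$ terms $\theta\,(x_i-c_i)x^{\alpha'}x^{\alpha''}$, where $|\theta|\le1$, $|\alpha'|\le d-1$ and $|\alpha''|\le d$. Cauchy--Schwarz and Lemma~\ref{lem:box}(b) give
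\[
\bigl|L_y\bigl((x_i-c_i)x^{\alpha'}x^{\alpha''}q^2\bigr)\bigr|
\le\|x^{\alpha'}(x_i-c_i)q\|_y\,\|x^{\alpha''}q\|_y\le\|(x_i-c_i)q\|_y\,\|q\|_y.
\]
So the right side of \eqref{eq:shift} is at most $\Lambda(g)\|q\|_y\max_i\|(x_i-c_i)q\|_y$. This proves \eqref{eq:local}.
\end{proof}

\subsection{Exponential decay of non-extendable weight}

We will apply \eqref{eq:local} to products of sharply peaked polynomials. These are Jackson-type kernels of high power.

\begin{lemma}[A peaked polynomial]\label{lem:kernel}
Let $0<\eta\le1$, let $k\ge2$ be an integer, and put $\tau=32\cdot4^{-k}$. There are $\psi,\chi\in\R[t]$ of degree at most $13k/\eta$ such that
\begin{gather}
\int_{-\eta}^\eta\psi^2=1,\qquad\int_{-3}^3\psi^2\le1+\tau,\qquad\int_{-3}^3\chi^2\le1,\label{eq:k1}\\
t^2\psi(t)^2\le\eta^2\psi(t)^2+\eta^2\tau\,\chi(t)^2\qquad(|t|\le3).\label{eq:k2}
\end{gather}
\end{lemma}

\begin{proof}
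Let $N$ be the least odd integer with $N\ge12/\eta$, and put $\zeta=3/N\le\eta/4$. Then $\phi(t)=2\zeta\,T_N(t/3)/t$ is a polynomial of degree $N-1\le13/\eta$. For $t=3\sin\theta$ with $|\theta|\le\pi/2$,
\[
|\phi(t)|=\frac{2|\sin N\theta|}{N|\sin\theta|}\le\min\Bigl\{2,\frac{2\zeta}{|t|}\Bigr\}.
\]
Hence $\int_{-3}^3\phi^2\le16\zeta$. If $|t|\le\zeta$, then $|N\theta|\le\pi/2$, and so $|\phi(t)|\ge4/\pi>1$. Therefore $Z:=\int_{-\eta}^\eta\phi^{2k}\ge2\zeta$.

Put $\psi=\phi^k/\sqrt Z$ and $\chi=\phi/\sqrt{16\zeta}$. The first and third claims of \eqref{eq:k1} are immediate. For $\eta\le|t|\le3$ we have $t^2\phi^2\le\eta^2/4$ and $\phi^2\le1/4$, so
\[
t^2\psi^2\le\frac{\eta^2}4\cdot4^{-(k-2)}\cdot\frac{16\zeta\,\chi^2}{2\zeta}=\eta^2\tau\chi^2.
\]
This gives \eqref{eq:k2}, which is trivial for $|t|\le\eta$. It also gives $\psi^2\le\tau\chi^2$ for $\eta\le|t|\le3$, and hence the second claim of \eqref{eq:k1}.
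\end{proof}

\begin{theorem}[Exponential decay]\label{thm:decay}
Let $\kappa\ge d+2$, let $y\in\F_\kappa$, and let $\mu$ be dominated by $y$. For every $\varepsilon>0$,
\begin{equation}\label{eq:decay}
\mu\{a:\gamma_J(a)\ge\varepsilon\}\le128\,pw\,\exp\Bigl(-\frac{(\kappa-d-1)\,\varepsilon}{30\,w}\Bigr).
\end{equation}
In particular, $\lambda_y(a)\le128\,pw\,e^{-(\kappa-d-1)\gamma_J(a)/(30w)}$ for all $a\in[-1,1]^J$.
\end{theorem}

\begin{proof}
We smooth $y$ into local measures, show that each of them rarely has a large residual, and take a union bound along the tree. We may assume $\varepsilon\le2$. Put
\[
\eta=\frac\varepsilon3,\qquad k=\Bigl\lfloor\frac{(\kappa-d-1)\varepsilon}{39w}\Bigr\rfloor,\qquad\tau=32\cdot4^{-k}.
\]
Since $(\ln4)/39>1/30$, the right side of \eqref{eq:decay} is at least $pw\tau$. We show that the left side is at most $pw\tau$. As $\mu$ has mass at most $L_y(1)=1$, we may assume $pw\tau\le1$. Then $k\ge2$, and Lemma~\ref{lem:kernel} provides $\psi$ and $\chi$ of degree at most $(\kappa-d-1)/w$.

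\emph{Smoothing.} Let $\Omega=[-2,2]$. For a subset $I$ of a clique and $z\in\Omega^I$, define
\[
\Psi_z(x)=\prod_{i\in I}\psi(x_i-z_i),\qquad d\nu_I(z)=\|\Psi_z\|_y^2\,dz.
\]
Then $\deg\Psi_z\le\kappa-d-1$, and $\nu_I$ is a positive measure on $\Omega^I$. For $I=\varnothing$ it is a unit point mass. By \eqref{eq:k1}, the polynomials $P(t)=\int_\Omega\psi(t-z)^2dz$ and $Q(t)=\int_\Omega\chi(t-z)^2dz$ satisfy
\[
1\le P\le1+\tau\quad\text{and}\quad Q\le1\qquad\text{on }[-1,1].
\]
We integrate out one coordinate at a time and apply Lemma~\ref{lem:box}(a) to $P-1$ and $1+\tau-P$. For $I\subseteq I'$ inside a clique and a Borel set $E\subseteq\Omega^I$, this gives
\begin{equation}\label{eq:marg}
\nu_I(E)\le\nu_{I'}\bigl(E\times\Omega^{I'\setminus I}\bigr)\le(1+\tau)^w\,\nu_I(E).
\end{equation}

\emph{Large residuals are rare.} Let $\hat z$ be obtained from $z$ by projecting each coordinate onto $[-1,1]$, and put
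\[
B_\ell=\{z\in\Omega^{\Delta_\ell}:\res_\ell(\hat z)\ge2\eta\}.
\]
Let $z\in B_\ell$. By Lemma~\ref{lem:local}, there is $i\in\Delta_\ell$ with $4\eta^2\|\Psi_z\|_y^2\le\|(x_i-\hat z_i)\Psi_z\|_y^2$. For $t\in[-1,1]$ we have $|t-\hat z_i|\le|t-z_i|\le3$, so \eqref{eq:k2} gives
\[
(t-\hat z_i)^2\psi(t-z_i)^2\le\eta^2\psi(t-z_i)^2+\eta^2\tau\,\chi(t-z_i)^2.
\]
Write $z_{-i}$ for $z$ with coordinate $i$ deleted. Apply Lemma~\ref{lem:box}(a) to this inequality with $q=\Psi_{z_{-i}}$. Combining the result with the choice of $i$, we obtain
\[
3\|\Psi_z\|_y^2\le\tau\sum_{i\in\Delta_\ell}\|\chi(x_i-z_i)\Psi_{z_{-i}}\|_y^2\qquad(z\in B_\ell).
\]
Each term on the right is nonnegative for all $z$. Since $Q\le1$, its integral over $z_i\in\Omega$ is at most $\|\Psi_{z_{-i}}\|_y^2$. By \eqref{eq:marg} with $I=\varnothing$, its integral over $\Omega^{\Delta_\ell}$ is at most $(1+\tau)^w$. Therefore
\begin{equation}\label{eq:bad}
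\nu_{\Delta_\ell}(B_\ell)\le\tfrac13w\tau(1+\tau)^w.
\end{equation}

\emph{A union bound along the tree.} Let $V_\ell$ be the union of the cliques in the subtree rooted at $\ell$. Let $Y_\ell$ be the set of $z\in\Omega^{S_\ell}$ such that every extension $z'\in\Omega^{V_\ell}$ of $z$ has $z'_{\Delta_j}\in B_j$ for some $j$ in this subtree. The complement of $Y_\ell$ is a projection of a relatively open set, so $Y_\ell$ is closed.

Suppose that $z\in\Omega^{\Delta_\ell}\setminus B_\ell$ and that $z_{S_c}\notin Y_c$ for every child $c$ of $\ell$. Choose for each $c$ an extension of $z_{S_c}$ to $V_c$ that avoids all sets $B_j$ of its subtree. By (A2), $V_c\cap\Delta_\ell=S_c$, and the sets $V_c$ of different children meet only inside $\Delta_\ell$. So these extensions and $z$ fit together, and $z_{S_\ell}\notin Y_\ell$. The contrapositive and \eqref{eq:marg} give
\[
\nu_{S_\ell}(Y_\ell)\le\nu_{\Delta_\ell}\{z:z_{S_\ell}\in Y_\ell\}
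\le\nu_{\Delta_\ell}(B_\ell)+(1+\tau)^w\sum_{c\text{ child of }\ell}\nu_{S_c}(Y_c).
\]
The tree has depth at most $p-1$. Iterating from the root and using \eqref{eq:bad},
\begin{equation}\label{eq:root}
\nu_J(Y_1)\le\tfrac13pw\tau(1+\tau)^{pw}\le\tfrac e3\,pw\tau\le pw\tau.
\end{equation}

\emph{Return to $\mu$.} Let $\gamma_J(a)\ge3\eta$ and $\|z-a\|_\infty\le\eta$. Then $z\in\Omega^J$, and $\gamma_J(\hat z)\ge2\eta$ by the Lipschitz property. Hence $z\in Y_1$. By \eqref{eq:k1}, it follows that $\int_{Y_1}\Psi_z(a)^2dz\ge1$. Domination now gives
\[
\mu\{a:\gamma_J(a)\ge\varepsilon\}\le\int_{Y_1}\int\Psi_z(a)^2\,d\mu(a)\,dz\le\nu_J(Y_1),
\]
and \eqref{eq:root} completes the proof.
\end{proof}

\subsection{Extendability from a weight threshold}

An arbitrary optimal solution may give weight zero to an extendable point. To detect all such points, we choose a solution in the middle of $\F_\kappa$.

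Let $r_\kappa$ be the maximum rank of $M^J_\kappa$ over $\F_\kappa$. Let the columns of $U$ be an orthonormal basis of the range of an optimal block of this rank. Every optimal block has its range in the range of $U$, since otherwise averaging would increase the rank.

\begin{definition}[Centered solution]
A solution $y\in\F_\kappa$ is \emph{centered} if it maximizes $\det\bigl(U^\top M^J_\kappa(y)U\bigr)$ over $\F_\kappa$.
\end{definition}

Centered solutions exist by compactness, and maximizing the logarithm of this determinant is a convex problem. The next lemma is the classical argument of \citet{kw}.

\begin{lemma}\label{lem:center}
Let $\kappa\ge d$ and let $y\in\F_\kappa$ be centered. Then $\lambda_y(a)\ge1/r_\kappa$ for every extendable $a$.
\end{lemma}

\begin{proof}
Let $y'\in\F_\kappa$ be evaluation at a minimizer that extends $a$. Put $C=U^\top M^J_\kappa(y)U\succ0$ and $C'=U^\top A_\kappa(a)U$. The derivative of $\log\det$ at $y$ in the direction of $y'$ is $\operatorname{tr}(C^{-1}C')-r_\kappa$, and it is at most zero. Hence $C'\preceq r_\kappa C$, which means $A_\kappa(a)\preceq r_\kappa M^J_\kappa(y)$.
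\end{proof}

The threshold $1/r_\kappa$ decreases at most polynomially in $\kappa$, while the bound of Theorem~\ref{thm:decay} decreases exponentially. This separates the two kinds of points with no regularity assumption. We use the {\L}ojasiewicz inequality \citep[Corollary~2.6.7]{bcr}: if $\Phi\ge0$ is continuous and semialgebraic on a cube and has a zero there, then $\operatorname{dist}(\cdot,\Phi^{-1}(0))\le C\Phi^\alpha$ for some $C,\alpha>0$.

\begin{theorem}[Recovery without simplicial regularity]\label{thm:threshold}
Let $\kappa\ge d+2$, let $y\in\F_\kappa$ be centered, and put $W_\kappa=\{a\in[-1,1]^J:\lambda_y(a)\ge1/r_\kappa\}$. Then
\[
\pi_J(X^\star)\subseteq W_\kappa\subseteq\Bigl\{a:\gamma_J(a)\le\frac{30\,w\ln(128\,pw\,r_\kappa)}{\kappa-d-1}\Bigr\}.
\]
The Hausdorff distance between $W_\kappa$ and $\pi_J(X^\star)$ is $O\bigl((\kappa^{-1}\log\kappa)^\alpha\bigr)$, where $\alpha$ is a {\L}ojasiewicz exponent of $\gamma_J$.
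\end{theorem}

\begin{proof}
The inclusions follow from Lemma~\ref{lem:center} and Theorem~\ref{thm:decay}. For the last claim, use $r_\kappa\le(\kappa+1)^w$ and the {\L}ojasiewicz inequality for $\gamma_J$.
\end{proof}

For a regular set, the recovery is exact at a finite order. We first check that raising the order creates no new candidates.

\begin{lemma}[Persistence of regularity]\label{lem:persist}
Let $J$ be regular with candidates $a_1,\dots,a_r$, let $\kappa>d$, and let $y\in\F_\kappa$. Then $M^J_\kappa(y)$ is simplicially regular, and its candidates lie in $\{a_1,\dots,a_r\}\cap[-1,1]^J$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weights}, there are $e_i\in\R[x_J]_d$ with $e_i(a_i)=1$ and $e_i(a_j)=0$ for $j\ne i$. Put $\Pi q=\sum_iq(a_i)e_i$. Let $\mathcal I_m$ be the space of polynomials in $\R[x_J]_m$ that vanish at all $a_i$.

Let $m\ge d+1$ and $q\in\mathcal I_{m+1}$. Write $q=q(0)+\sum_jx_jq_j$ with $\deg q_j\le m$. Then $q_j-\Pi q_j\in\mathcal I_m$, and $q-\sum_jx_j(q_j-\Pi q_j)\in\mathcal I_{d+1}\subseteq\mathcal I_m$. So $\mathcal I_{m+1}$ is spanned by $\R[x_J]_1\cdot\mathcal I_m$. Since $2d\ge d+1$ and $\kappa\ge d+1$, it follows that
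\begin{equation}\label{eq:ideal}
\mathcal I_{2\kappa}=\operatorname{span}\bigl(\R[x_J]_{2\kappa-2d}\cdot\mathcal I_{2d}\bigr)
=\operatorname{span}\bigl(\R[x_J]_\kappa\cdot\mathcal I_\kappa\bigr).
\end{equation}

Let $F$ be the face of $\mathcal P_\kappa$ formed by the matrices whose kernel contains $\mathcal I_\kappa$. By \eqref{eq:ideal}, the functional $L$ of such a matrix vanishes on $\mathcal I_{2\kappa}$. Thus $L(q)=\sum_iL(e_i)q(a_i)$, with $L(e_i)=L(e_i^2)\ge0$. So $F$ is the simplicial cone generated by the $A_\kappa(a_i)$, and its nonzero elements are simplicially regular.

We now show that $M^J_\kappa(y)\in F$. Take $u\in\R[x_J]_{\kappa-d}$ and put $B=L_y(u^2v_dv_d^\top)$. Lemma~\ref{lem:box}(b) gives $0\preceq B\preceq|u|_1^2M^J_d(y)$. By Theorem~\ref{thm:sun}, $M^J_d(y)$ lies in the face of $\mathcal P_d$ generated by the $A_d(a_i)$. Hence so does $B$, and $L_y(u^2q)=0$ for $q\in\mathcal I_{2d}$. The squares $u^2$ span $\R[x_J]_{2\kappa-2d}$. By \eqref{eq:ideal}, $L_y$ vanishes on $\mathcal I_{2\kappa}$, as required.

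Finally, $0\le L_y((1-x_j^2)e_i^2)=\lambda_y(a_i)(1-a_{i,j}^2)$ for $j\in J$. So every point of positive weight lies in the cube.
\end{proof}

For regular $J$, let $\gamma_*>0$ be the least margin of a non-extendable candidate $a_i\in[-1,1]^J$. If there is none, put $\gamma_*=2$.

\begin{theorem}[Exact identification of the extendable candidates]\label{thm:main}
Let $J$ be regular with $r$ candidates, let $\kappa\ge d+2$, and let $y\in\F_\kappa$ be arbitrary. Then $M^J_\kappa(y)$ is simplicially regular, and its non-extendable candidates have total weight at most $128\,pw\,e^{-(\kappa-d-1)\gamma_*/(30w)}$. If moreover
\begin{equation}\label{eq:order}
\kappa>d+1+\frac{30\,w}{\gamma_*}\ln(128\,pwr),
\end{equation}
then the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every candidate of weight at least $1/r$ is extendable. In particular, every candidate of largest weight is extendable.
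\item If $y$ is centered, then $\pi_J(X^\star)=\{a:\lambda_y(a)\ge1/r\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:persist} and~\ref{lem:weights}, the block is simplicially regular and is represented by the probability measure $\sum_i\lambda_y(a_i)\delta_{a_i}$ on $[-1,1]^J$. Theorem~\ref{thm:decay} with $\varepsilon=\gamma_*$ bounds the non-extendable weight. Under \eqref{eq:order}, this bound is less than $1/r$. The largest of at most $r$ weights is at least $1/r$, which proves (a). Since $r_\kappa\le r$, Lemma~\ref{lem:center} gives the remaining inclusion in (b).
\end{proof}

The theorem also extends the boundary certificate of \citet[Theorem~10]{sun} beyond rank one. The \emph{boundary} of a clique is the set of variables that it shares with other cliques.

\begin{corollary}[Boundaries of any rank]
Let the boundary $J$ of $\Delta_\ell$ be regular with $r$ candidates, and let \eqref{eq:order} hold. Suppose that $y\in\F_\kappa$ is represented on $\R[x_{\Delta_\ell}]_{2\kappa}$ by a finitely atomic measure on $K_\ell$. Then every atom whose boundary value has weight at least $1/r$ lies in $\pi_{\Delta_\ell}(X^\star)$.
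\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(a), some $x^\star\in X^\star$ has the same boundary value as the atom. By \citet[Lemma~9]{sun}, each atom of such a measure minimizes $f_\ell$ among the points of $K_\ell$ with its boundary value. Replacing $x^\star_{\Delta_\ell}$ by the atom affects no other clique, and so gives another minimizer.
\end{proof}

\subsection{When every candidate is extendable}

In Example~\ref{ex:chain}, the cliques $\Gamma_m$ and $\Gamma'_m$ share the continuous variable $s_m$, but only one of them contains $b_m$. The following condition excludes this pattern.

\begin{definition}[Shielding]
A set $D\subseteq[n]$ \emph{shields} the cover if any two cliques that share a variable outside $D$ have the same intersection with $D$.
\end{definition}

\begin{theorem}[All candidates are extendable]\label{thm:all}
Let $J$ be regular. Let $D$ be the union of $J$ and any number of other regular sets, where each of these sets, including $J$, has at most $R$ candidates. Suppose that $D$ shields the cover and that
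\[
\kappa>wR+d+1+\frac{30\,w}{\gamma_*}\ln(128\,pw).
\]
Then for every $y\in\F_\kappa$, all candidates of $M^J_\kappa(y)$ are extendable. If this block has maximum rank, its candidate set equals $\pi_J(X^\star)$.
\end{theorem}

\begin{proof}
Let $a$ be a candidate of $M^J_\kappa(y)$. We construct an optimal solution of order $\kappa'=\kappa-wR$ in which $a$ has weight one.

\emph{Discrete variables.} For $i\in D$, choose one of the given regular sets that contains $i$, taking $J$ when $i\in J$. Let $Z_i$ be the set of $i$th coordinates of its candidates, and put $P_i=\prod_{t\in Z_i}(x_i-t)$. Lemma~\ref{lem:persist} gives $\|P_i\|_y=0$. By Lemma~\ref{lem:box}(b) and Cauchy--Schwarz, applied to each monomial of $q$,
\begin{equation}\label{eq:kill}
L_y(P_iq)=0\qquad\text{if }i\in\Delta_\ell,\ q\in\R[x_{\Delta_\ell}],\ \deg(P_iq)\le2\kappa.
\end{equation}
Let $e_{i,t}\in\R[x_i]$, $t\in Z_i$, be the Lagrange polynomials of $Z_i$. For $I\subseteq D$ inside a clique and $c\in\prod_{i\in I}Z_i$, put $e_c=\prod_{i\in I}e_{i,c_i}$ and $m_I(c)=L_y(e_c^2)\ge0$. The polynomial $\sum_te_{i,t}^2-1$ is a multiple of $P_i$. By \eqref{eq:kill}, $m_I$ is therefore the marginal of $m_{I'}$ whenever $I\subseteq I'$.

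We have $m_J(a)=\lambda_y(a)>0$. Descend the tree from the root. On reaching $\Delta_\ell$, the variables of $\Delta_\ell\cap D$ that already have values are those of $S_\ell\cap D$, by (A2). These values have positive mass, so they extend to values of positive mass on $\Delta_\ell\cap D$. We obtain $c\in\prod_{i\in D}Z_i$ with $c_J=a$ such that $E_\ell:=e_{c_{\Delta_\ell\cap D}}$ satisfies $L_y(E_\ell^2)>0$ for all $\ell$.

\emph{Conditioning.} As $\deg E_\ell\le wR$, we can define
\[
L'_\ell(q)=L_y(qE_\ell^2)/L_y(E_\ell^2)\qquad(q\in\R[x_{\Delta_\ell}]_{2\kappa'}).
\]
This functional satisfies the constraints of clique $\ell$ at order $\kappa'$. Lemma~\ref{lem:local} gives $L'_\ell(\sigma_\ell)=0$. For $i\in\Delta_\ell\cap D$, the polynomial $(x_i-c_i)E_\ell$ is a multiple of $P_i$. So by \eqref{eq:kill}, $L'_\ell$ acts on polynomials in $x_{\Delta_\ell\cap D}$ as evaluation at $c$.

Consider two cliques $\Delta_\ell$ and $\Delta_j$. If their overlap lies in $D$, both functionals act on it as evaluation at $c$. Otherwise shielding gives $E_\ell=E_j$, and the functionals again agree on the overlap. Hence they define $y'\in\mathcal S_{\kappa'}$. It is optimal by the exposing property, and $\lambda_{y'}(a)=1$.

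If $a$ were not extendable, Theorem~\ref{thm:decay} would give $1\le128\,pw\,e^{-(\kappa'-d-1)\gamma_*/(30w)}<1$. This proves the first claim. The second follows from Theorem~\ref{thm:sun} at order $\kappa$.
\end{proof}

The set $D=J$ shields the cover if distinct cliques meet only inside $J$, or if every clique contains $J$. The latter can always be arranged by adding $J$ and its box constraints to each clique. This preserves (A1)--(A3) and regularity, and at most doubles $w$. The theorem also applies to any cover in which $J$ and all nonempty sets $S_\ell$ are regular, with $D$ their union.

\section{Examples on the sharpness of the conditions}\label{sec:examples}

The first example concerns the rate and the order, the second shielding, and the third the running intersection property.

\begin{example}[The rate and the order are optimal]
We return to Example~\ref{ex:chain}, where $p=2m$, $w=3$, $d=r=2$ and $\gamma_*=\gamma_J(1)$.
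\end{example}

\emph{Margin.} We claim that $\beta/6\le\gamma_*\le\beta/2$. The polynomials $b_0+1$, $b_i^2-1$, $(b_i-b_{i-1})s_i$ and $s_it_i-\beta$ have $\Lambda=1,2,4,2$, respectively. Changing $b_m$ to $1$ and $s_m$ to $0$ in a feasible point gives the upper bound.

For the lower bound, suppose that a point of the cube with $b_m=1$ has all residuals at most $\varepsilon<\beta/6\le1/12$. Then $b_0<-\frac12$, and $|b_i|>\frac12$ for all $i$. So $b_i-b_{i-1}>1$ for some $i$. For this $i$ we get $|s_i|\le4\varepsilon$, and then $\beta\le|s_it_i|+2\varepsilon\le6\varepsilon$, a contradiction.

\emph{Rate.} By Proposition~\ref{prop:chain}, the non-extendable candidate can have weight $\min\{1,\frac p2e^{-18\kappa\gamma_*}\}$ at each order $\kappa\ge2$. The parameters $m$ and $\beta$ are independent. So both the factor $p$ and the exponent of order $\kappa\gamma_*$ in Theorems~\ref{thm:decay} and~\ref{thm:main} occur.

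\emph{Order.} Let $2\le\kappa\le\ln(p/2)/(18\gamma_*)$. Then the optimal $J$-blocks fill the segment from $A_\kappa(-1)$ to $A_\kappa(1)$. Replacing each $b_i$ by $-b_i$ gives a second instance with the same optimal $J$-blocks, in which only $1$ is extendable. No rule that depends only on these blocks selects an extendable candidate in both instances. For bounded $w$, $d$ and $r$, the order $\Theta(\gamma_*^{-1}\log p)$ in \eqref{eq:order} is therefore optimal.

\begin{example}[Shielding is necessary]
Take any cover with (A2), and any subset $J$ of a clique that does not shield it. There are then cliques $\Gamma,\Gamma'$ and variables $i\in(\Gamma\cap\Gamma')\setminus J$ and $j\in(J\cap\Gamma)\setminus\Gamma'$. Let $f=0$. Assign $(1+x_j)x_i=0$ to $\Gamma$ and $x_i^2\ge\frac14$ to $\Gamma'$. Assign the box constraints, $x_j^2=1$, and $x_k=0$ for $k\notin\{i,j\}$ to all cliques that contain the variable concerned.
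\end{example}

\emph{Global problem.} Every feasible point has $x_i\ne0$, and hence $x_j=-1$.

\emph{Relaxation.} Let $a^\pm\in\R^J$ have $j$th coordinate $\pm1$ and all other coordinates zero. The kernel of a feasible $J$-block of order two contains $x_j^2-1$, $x_k$ and $x_kx_l$ for $k\in J\setminus\{j\}$ and $l\in J$. These conditions define the face generated by $A_2(a^+)$ and $A_2(a^-)$, so $J$ is regular.

Apply Lemma~\ref{lem:hide} with $\beta=\frac12$ and $\omega=e^{-3\kappa/2}$. Give $(x_j,x_i)$ the law $\omega\delta_{(1,0)}+(1-\omega)\,\delta_{-1}\otimes\xi'$, and set the other variables to zero. Use the marginals of this law on all cliques except $\Gamma'$. On $\Gamma'$, draw $x_i$ from $\xi$ instead. Since $j\notin\Gamma'$, the shared moments agree, and we obtain an optimal solution.

\emph{Extendability.} The non-extendable point $a^+$ is a candidate at every order. Together with Theorem~\ref{thm:all}, this gives a characterization. \emph{On a cover with (A2), regularity of $J$ forces all candidates to become extendable at high order, for every POP with (A1) and (A3), if and only if $J$ shields the cover.}

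\begin{example}[Running intersection is necessary]
Let $f=0$, and take the cliques $\{x,u,v\}$, $\{v,z\}$ and $\{z,u\}$ with the constraints $uv=x$, $v=z$ and $z=u$, respectively. In each clique, add the box constraints and require each variable to have square one. Select $J=\{x\}$.
\end{example}

As in Example~\ref{ex:chain}, $J$ is regular. Every feasible point has $x=1$. Let $s$ be a uniform random sign, and give the three cliques the laws of $(-1,s,-s)$, $(s,s)$ and $(s,s)$. All shared marginals agree, so the non-extendable value $x=-1$ has weight one at every order. Similar cycles appear in \citet[Example~3.4]{nie} and \citet[\S5.3]{ff}.

\section{Extraction from interior-point and inexact relaxations}\label{sec:extraction}

\subsection{Limits of the central path}

A limit of the central path can take the place of a centered solution. Let $B(y)$ be the block-diagonal matrix of all moment and localizing matrices, restricted to its largest range over $\mathcal S_\kappa$, and let $N_\kappa$ be its size. For $t>0$, let $y_t$ minimize $L_y(f)-t\log\det B(y)$ over $\mathcal S_\kappa$.

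\begin{proposition}
Let $\kappa\ge d$, and let $y$ be a limit point of $y_t$ as $t\downarrow0$. Then $y\in\F_\kappa$, and $\lambda_y(a)\ge1/N_\kappa$ for every extendable $a$. If $J$ is regular and $\kappa$ is large enough, no other point has weight at least $1/N_\kappa$.
\end{proposition}

\begin{proof}
For $y'\in\F_\kappa$, the first-order condition at $y_t$ gives
\[
t\bigl(\operatorname{tr}(B(y_t)^{-1}B(y'))-N_\kappa\bigr)\le f^\star-L_{y_t}(f)\le0.
\]
Hence $L_{y_t}(f)\le f^\star+tN_\kappa$ and $B(y')\preceq N_\kappa B(y_t)$. Take $y'$ to be evaluation at a minimizer, restrict to the $J$-block, and pass to the limit. The last claim follows from Theorem~\ref{thm:main}, because $N_\kappa$ grows at most polynomially in $\kappa$.
\end{proof}

\subsection{Replacing value exactness by an upper bound}

We now drop (A1) and suppose instead that a number $\bar f\ge f^\star$ is known, for instance the value of a feasible point. We impose $f\le\bar f$ through partial sums, a standard device; see \citet{bg} and the references there.

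By repeating cliques, with zero objective and only box constraints on the copies, we may assume that each node of the tree has at most two children. Put $C=1+\sum_\ell|f_\ell|_1$. Introduce a variable $t_\ell$ for each node, and add it with its box constraint to $\Delta_\ell$ and to the parent of $\Delta_\ell$. Impose
\begin{equation}\label{eq:lift}
Ct_\ell=f_\ell+C\sum_{c\text{ child of }\ell}t_c\quad\text{on clique }\ell,\qquad Ct_1\le\bar f\quad\text{on the root},
\end{equation}
and replace the objective by zero. This \emph{lifted problem} has cliques of size at most $w+3$. Its feasible set projects onto $\{x\in K:f(x)\le\bar f\}$. It satisfies (A2) and (A3), and (A1) holds trivially with $d=\kappa_0$.

\begin{corollary}[No value exactness]\label{cor:inexact}
Let \eqref{eq:pop} satisfy only (A2) and (A3). For $\kappa\ge\kappa_0+2$, let $W_\kappa$ be the set of Theorem~\ref{thm:threshold} for the lifted problem. Then $\pi_J(X^\star)\subseteq W_\kappa$, and
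\[
\operatorname{dist}\bigl(a,\pi_J(X^\star)\bigr)\le C'\Bigl(\bar f-f^\star+\frac{\log\kappa}\kappa\Bigr)^\alpha\qquad(a\in W_\kappa),
\]
where $C',\alpha>0$ do not depend on $\bar f$ or $\kappa$. In particular, if $Z$ is a finite set containing $\pi_J(X^\star)$, then $W_\kappa\cap Z=\pi_J(X^\star)$ whenever $\bar f-f^\star$ is small enough and $\kappa$ is large enough.
\end{corollary}

\begin{proof}
Every point of $X^\star$ lifts to a feasible point, which gives the inclusion. By Theorem~\ref{thm:threshold}, each $a\in W_\kappa$ extends to a point $(x,t)$ of the cube with residuals $O(\kappa^{-1}\log\kappa)$. The implied constant and the normalizations $\Lambda$ do not depend on $\bar f$. Summing \eqref{eq:lift} over the tree gives $f(x)\le\bar f+O(\kappa^{-1}\log\kappa)$. Now apply the {\L}ojasiewicz inequality to the maximum of $0$, $f-f^\star$, and all $-g$ and $|h|$ for the original constraints. The zero set of this function is $X^\star$.
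\end{proof}

\section{Conclusion}

In a value-exact sparse relaxation on a clique tree, a non-extendable atom may never disappear, but its weight decays exponentially. This turns the existence of one extendable candidate into an exact description of all of them, at an order that is optimal in the margin and the number of cliques. It also shows when fixing the heaviest atom is safe.

The order \eqref{eq:order} depends on $\gamma_*$, which is usually unknown in advance and may itself shrink as the problem grows. Below that order, Lemma~\ref{lem:center} still certifies that the light candidates of a centered solution are not extendable. We have not optimized the numerical constants, and we do not know the best joint dependence on $w$, $p$ and $\gamma_*$.

\begin{thebibliography}{99}
\bibitem[Balada Gaggioli(2026)]{bg} L.~Balada Gaggioli. Restoring sparsity in polynomial optimization. arXiv:2612.18189, 2026.
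\bibitem[Barak et~al.(2011)]{brs} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{Proc.\ FOCS}, 2011.
\bibitem[Bienstock and Mu\~noz(2018)]{bm} D.~Bienstock and G.~Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.}, 28:1121--1150, 2018.
\bibitem[Bochnak et~al.(1998)]{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[De Castro et~al.(2019)]{dc} Y.~De Castro, F.~Gamboa, D.~Henrion, R.~Hess, and J.~B. Lasserre. Approximate optimal designs for multivariate polynomial regression. \emph{Ann. Statist.}, 47:127--155, 2019.
\bibitem[\DJ ura\v{s}inovi\'c et~al.(2025)]{dur} S.~\DJ ura\v{s}inovi\'c, P.~Azzi, J.~B. Lasserre, V.~Magron, O.~Mula, and J.~Zhao. Leveraging Christoffel--Darboux kernels to strengthen moment-SOS relaxations. arXiv:2501.14281, 2025.
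\bibitem[Fantuzzi and Fuentes(2025)]{ff} G.~Fantuzzi and F.~Fuentes. Finite convergence and minimizer extraction in moment relaxations with correlative sparsity. arXiv:2502.01410, 2025.
\bibitem[Gribling et~al.(2026)]{gkv} S.~Gribling, E.~de Klerk, and J.~C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.
\bibitem[Grimm et~al.(2007)]{gns} D.~Grimm, T.~Netzer, and M.~Schweighofer. A note on the representation of positive polynomials with structured sparsity. \emph{Arch. Math.}, 89:399--403, 2007.
\bibitem[Henrion et~al.(2026)]{him} D.~Henrion, A.~Ibrahim, and V.~Magron. Exact certification for conic optimization over quadratic modules: partitions of unity and recession directions. arXiv:2611.06315, 2026.
\bibitem[Kang and Yang(2026)]{ky} S.~Kang and H.~Yang. Simplicial regularizability of the pseudo-moment cone and Carath\'eodory-type atomic decomposition of moment matrices. arXiv:2605.06854, 2026.
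\bibitem[Karapetyan et~al.(2026)]{kar} R.~Karapetyan, S.~Ma, A.~Wodecki, and J.~Mare\v{c}ek. Recovering lower-dimensional semialgebraic support of a measure from its moments. arXiv:2609.33420, 2026.
\bibitem[Kiefer and Wolfowitz(1960)]{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.
\bibitem[Korda et~al.(2023)]{kmr} M.~Korda, V.~Magron, and R.~R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. arXiv:2303.14824, 2023.
\bibitem[Lasserre(2001)]{las01} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11:796--817, 2001.
\bibitem[Lasserre(2006)]{las06} J.~B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM J. Optim.}, 17:822--843, 2006.
\bibitem[Lasserre et~al.(2008)]{llr} J.~B. Lasserre, M.~Laurent, and P.~Rostalski. Semidefinite characterization and computation of zero-dimensional real radical ideals. \emph{Found. Comput. Math.}, 8:607--647, 2008.
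\bibitem[Lasserre and Pauwels(2019)]{lp} J.~B. Lasserre and E.~Pauwels. The empirical Christoffel function with applications in data analysis. \emph{Adv. Comput. Math.}, 45:1439--1468, 2019.
\bibitem[Nie et~al.(2026)]{nie} J.~Nie, Z.~Qu, X.~Tang, and L.~Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. \emph{Math. Program.}, 215:369--405, 2026. Numbering as in arXiv:2406.06882.
\bibitem[Ramana and Goldman(1995)]{rg} M.~Ramana and A.~J. Goldman. Some geometric results in semidefinite programming. \emph{J. Global Optim.}, 7:33--50, 1995.
\bibitem[Schlosser(2025)]{sch} C.~Schlosser. Convergence rate for linear minimizer-estimators in the moment-sum-of-squares hierarchy. arXiv:2502.18370, 2025.
\bibitem[Sun(2026)]{sun} H.~Sun. Global extendability of local atoms in sparse moment relaxations. arXiv:2610.17371, 2026.
\bibitem[Waki et~al.(2006)]{waki} H.~Waki, S.~Kim, M.~Kojima, and M.~Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. \emph{SIAM J. Optim.}, 17:218--242, 2006.
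\end{thebibliography}

\appendix
\section{Related work}\label{app:related}

\paragraph{Extraction from sparse relaxations.}
\citet{las06} extracts minimizers from flat cliques with rank-one overlaps. \citet{nie} allow overlaps of a common higher rank, and \citet{ff} allow flat overlaps of any rank. These criteria also certify value exactness, which ours do not, but they constrain every clique. The single-block question is due to \citet{sun}, who builds on the facial geometry of \citet{ky}.

\paragraph{Convergence of pseudo-moments.}
The compactness argument of \citet{las06} already implies that the weight of a fixed non-extendable point tends to zero, with no rate. \citet{kmr} prove polynomial rates for the sparse optimal values. Their degree bounds grow polynomially with the number of cliques, and their exponents grow with the clique size. \citet{sch} proves polynomial rates for optimal pseudo-moments in the dense hierarchy. These results do not assume value exactness. Theorem~\ref{thm:decay} uses it to obtain exponential decay, which beats the polynomially small threshold in Theorem~\ref{thm:threshold}.

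\paragraph{Christoffel functions.}
For a fixed measure with a sufficiently regular support and density, the Christoffel function is polynomially small inside the support and exponentially small outside it. This is the basis of support estimation in \citet{lp}, and it suggested our threshold. Here the pseudo-moments vary with the order and need not come from a measure, and Example~\ref{ex:chain} shows that they can have atoms outside the target set. \citet{dur} use Christoffel functions of pseudo-moments for heuristic tightening, and \citet{kar} apply them numerically to positive-dimensional solution sets. The link with determinant maximization goes back to \citet{kw}; see \citet{dc} and \citet{him} for its use with moment relaxations.

\paragraph{Tools.}
Smoothing by polynomial kernels is standard in the analysis of the hierarchy. Sparse Jackson kernels appear in \citet{kmr} and squared kernels in \citet{gkv}. Elimination along a clique tree underlies \citet{gns}, and \citet{bm} measure constraint violations on such trees in a similar coefficient scale. The kernel argument in Lemma~\ref{lem:local} and the use of maximum rank follow \citet{llr}. The conditioning in Theorem~\ref{thm:all} is a clique-by-clique form of the conditioning of pseudo-distributions used, for example, by \citet{brs}.

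\end{document}
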